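\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\F}{\mathbb{F}}

\title{\LARGE\bf A Data-Rate Theorem for Secure Distributed State Estimation over Directed Networks with Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
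\maketitle

\begin{abstract}
A sensor network must track the state of a noise-free LTI system, although some sensors are Byzantine and the links are directed, carry finitely many bits, and drop packets. We determine the link capacities for which this is possible, except in cases of equality. The result covers every known baseline graph, every family of possible adversarial sets, and every loss process with fixed positive long-run delivery frequencies. It assumes that each eigenvalue of modulus at least one has a single Jordan block, that the algorithm is deterministic, and that the adversary knows everything, including future losses. The worst-case error can be driven to zero almost surely if certain cuts have more capacity than the entropy of the modes unobserved behind them, and it diverges if one of them has less. A cut loses the links of two adversarial sets when each set can block all feedback across it, and the links of one set otherwise. We also find the threshold for convergence that need not be uniform over attacks, which can be strictly larger. The main step is to determine the zero-error broadcast capacity region of an arbitrary directed network with Byzantine nodes.
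\end{abstract}

\section{Introduction}
Suppose that every sensor in a network has to follow an unstable process of which it measures only a part. Some sensors have been compromised, and the links lose packets. A designer needs to know whether the available links are good enough. For one trustworthy sensor and one link, the data-rate theorem gives the answer: the capacity must exceed the sum of the logarithms of the moduli of the unstable eigenvalues \cite{tatikonda,matveev}. This paper gives the corresponding answer for a directed network under Byzantine attack.

The difficulty is to decide how much capacity an attacker destroys. A silent attacker removes its own links. A lying attacker may also neutralize the links of honest nodes, since a receiver cannot tell which of two groups to believe. Feedback can settle such a conflict cheaply. In a directed network, however, feedback may be absent, or may pass through the attackers, who can suppress or forge it.

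\textbf{Related Work:} Our starting point is the work of Mitra and Sundaram \cite{source} on secure estimation over time-varying networks and analog erasure channels. They give sufficient conditions in terms of strong robustness of the graph. Necessary conditions based on pairs of adversarial sets appear in \cite{mitraAut}, in analogy with reliable broadcast \cite{pagourtzis}, and more general graph sequences are treated in \cite{aoi}. In \cite{source,mitraAut,aoi} a packet carries real numbers, so capacity plays no role.

In information theory, multicast capacity is known for networks of unit-capacity links of which a bounded number are adversarial \cite{yeungcai}. Unequal capacities were studied by Kim, Ho, Effros and Avestimehr \cite{kim}, who showed that feedback across a cut can increase capacity and derived cut bounds that account for it. Adversarial nodes were studied by Kosut, Tong and Tse \cite{kosut}, who attained a cut bound on a class of planar networks. These two papers are the closest to ours. Both find that their cut bounds are not tight in general. Our converse uses their method of confusing two attacks. For Byzantine broadcast with a possibly faulty sender, Liang and Vaidya \cite{liang} come within a constant factor of capacity on networks in which all pairs of nodes can communicate reliably. We borrow their linear equality checks and the principle of dispute control \cite{dispute}, by which an attacker can force only a bounded number of expensive steps. We also use generic linear network codes \cite{koetter} and flooding along paths \cite{dolev}.

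\textbf{Contributions:} Distributed estimation requires \emph{every} regular node to decode. We show that this requirement makes an explicit cut bound exact. Throughout, algorithms are deterministic and know the baseline graph, the adversary is omniscient, and cases of equality are left aside.

First, in Sections \ref{sec:alg} and \ref{sec:analysis}, we determine the zero-error capacity region for delivering several messages to all regular nodes of a directed network (Theorem \ref{thm:capacity}). Cycles, unequal capacities and arbitrary families of adversarial sets are allowed. The main new ingredient is a form of dispute control that works when the nodes cannot agree on which data are disputed, or even on whether there is a dispute.

Second, in Section \ref{sec:estimation}, we obtain the data-rate theorem for noise-free plants whose eigenvalues of modulus at least one each have a single Jordan block. Theorem \ref{thm:uniform} gives the threshold for almost sure convergence of the worst-case error under packet losses. Theorem \ref{thm:pointwise} gives the threshold when each attack need only be overcome eventually. We are not aware of earlier exact results for either problem on general directed networks.

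\section{System and Attack Model}
\textbf{Notation:} The baseline graph $\cG=(\cV,\mathcal{E})$ is directed and has $N$ nodes. A link $(u,v)$ lets $u$ transmit to $v$. We write $\cG-\cA$ for the graph left after deleting the nodes in $\cA$. Paths are directed, do not repeat nodes, and may consist of a single node. Logarithms are to base two.

\textbf{System Model:} The plant and the measurement of node $i$ are
\begin{equation}
\mathbf{x}[k+1]=\mathbf{A}\mathbf{x}[k],\qquad \mathbf{y}_i[k]=\mathbf{C}_i\mathbf{x}[k],
\label{eq:plant}
\end{equation}
with $\mathbf{x}[k]\in\mathbb{R}^n$ and $\|\mathbf{x}[0]\|\le1$.

\textbf{Communication Model:} At each time-step, a packet of $r_e\ge1$ bits is sent on link $e$. It is delivered if $\xi_e[k]=1$ and erased if $\xi_e[k]=0$. No acknowledgments are provided.

\begin{assumption}\label{as:loss}
For each link $e$ there is a constant $p_e\in[0,1)$ such that $\frac1k\sum_{t<k}\xi_e[t]\to1-p_e$ almost surely.
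\end{assumption}

This includes the Bernoulli losses of \cite{source}, ergodic losses correlated across time and links, and periodic time-varying graphs. The \emph{capacity} of link $e$ is $c_e=(1-p_e)r_e$.

An algorithm is deterministic. The packets and the estimate $\hat{\mathbf{x}}_i[k]$ of node $i$ at time $k$ are functions of its \emph{view}: its measurements up to time $k$ and what it received before time $k$. The nodes share a clock and know the model, including $\cG$ and the law of the losses.

\textbf{Adversary Model:} An unknown set $\cA$, taken from a known family $\fF$ of subsets of $\cV$, is adversarial. The other nodes are \emph{regular}. Adversaries know the initial state, the algorithm and the whole loss sequence. They may send anything, or nothing, on each outgoing link. In the $f$-local model of \cite{source}, $\fF$ consists of the sets that contain at most $f$ in-neighbors of every node outside them. In the $f$-total model, it consists of the sets of size at most $f$.

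\textbf{Objective:} For a given loss sequence, define
\[
\bar e[k]=\sup\|\hat{\mathbf{x}}_i[k]-\mathbf{x}[k]\|,
\]
where the supremum is over initial states, sets $\cA\in\fF$, adversarial behaviors and nodes $i\notin\cA$. An algorithm \emph{converges uniformly} if $\bar e[k]\to0$ almost surely. This is our main objective, since it gives an error bound that no attack can violate. An algorithm \emph{converges pointwise} if, for almost every loss sequence, the error of each regular node tends to zero in each execution.

\section{Preliminaries}
The following assumption is weaker than the assumption of real, distinct eigenvalues in \cite{source}.

\begin{assumption}\label{as:plant}
Each eigenvalue of $\mathbf{A}$ of modulus at least one has a single Jordan block.
\end{assumption}

Let $z^{(1)},\dots,z^{(n)}$ be the coordinates of $\mathbf{x}[0]$ in a real Jordan basis. Let $\rho_j$ be the modulus of the eigenvalue associated with $z^{(j)}$, and put $\cJ=\{j:\rho_j\ge1\}$.

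\begin{definition}[\textbf{Source nodes}]
For $j\in\cJ$, let $\cS_j$ be the set of nodes $i$ for which $z^{(j)}$ is a linear function of $\mathbf{y}_i[0],\dots,\mathbf{y}_i[n-1]$. For $\cY\subseteq\cV$, put
\[
\cJ(\cY)=\{j\in\cJ:\cS_j\cap\cY=\emptyset\},\quad H(\cY)=\sum_{j\in\cJ(\cY)}\log\rho_j .
\]
\end{definition}

\begin{lemma}\label{lem:coord}
Under Assumption \ref{as:plant}, the span $\cZ_\cY$ of the basis vectors indexed by $\cJ(\cY)$ is $\mathbf{A}$-invariant and is unobservable at every node of $\cY$. On this subspace, $\mathbf{A}$ multiplies volumes by $2^{H(\cY)}$.
\end{lemma}
\begin{proof}
The unobservable subspace of node $i$ is invariant, so it is the direct sum of its intersections with the real generalized eigenspaces. The invariant subspaces of a single real Jordan block are spanned by initial segments of its basis. Hence, for $j\in\cJ$, either the $j$-th basis vector is unobservable at $i$, or $z^{(j)}$ vanishes on the unobservable subspace. The latter means that $i\in\cS_j$. Thus $\cZ_\cY$ is the intersection of the unobservable subspaces of the nodes of $\cY$ with the span of the basis vectors indexed by $\cJ$. The claims follow.
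\end{proof}

\begin{definition}[\textbf{Cuts}]\label{def:cut}
A \emph{cut} is a triple $\cC=(\cY,\cA_0,\cA_1)$ with $\cA_0,\cA_1\in\fF$ and $\emptyset\ne\cY\subseteq\cV\setminus(\cA_0\cup\cA_1)$. Its \emph{links} are those that enter $\cY$ from outside $\cY\cup\cA_0\cup\cA_1$. Their senders are its \emph{feeders}, and their total capacity is $c(\cC)$. The cut is
\begin{itemize}
\item \emph{single} if $\cA_0=\cA_1$;
\item \emph{one-way} if neither $\cG-\cA_0$ nor $\cG-\cA_1$ contains a path from $\cY$ to a feeder;
\item \emph{binding} if it is single or one-way, and $\cJ(\cY)\ne\emptyset$.
\end{itemize}
\end{definition}

A cut without links is one-way. Our condition for uniform convergence will be that $H(\cY)<c(\cC)$ for every binding cut.

\begin{example}\label{ex:feedback}
A scalar plant $x[k+1]=ax[k]$, $|a|>1$, is measured by $2f+1$ sources that form a clique. Each has a link of capacity $c$ to a node $v$ without measurements. Node $v$ has links back to $\mu$ of the sources, and the adversary is $f$-total.

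Only $\cY=\{v\}$ matters. The smallest single cut has capacity $(f+1)c$. A cut is one-way exactly when both $\cA_0$ and $\cA_1$ contain all $\mu$ out-neighbors of $v$. This requires $\mu\le f$, and the least number of feeders is then $\mu+1$. The condition becomes
\[
\log|a|<\bigl(1+\min\{\mu,f\}\bigr)c .
\]
Each of the first $f$ backward links is therefore worth a whole forward link, however small its own capacity.
\end{example}

The next lemma explains why binding cuts are obstacles. In it, an \emph{input} is an initial state or, later, a tuple of messages.

\begin{lemma}\label{lem:confuse}
Fix an algorithm, a loss sequence, a time horizon and a binding cut $(\cY,\cA_0,\cA_1)$. Suppose that at most $B$ bits are delivered on the links of the cut before the horizon. Consider a set of inputs that give identical local data to the nodes of $\cY$. This set can be split into at most $2^B$ classes with the following property. For any inputs $\omega_0,\omega_1$ in one class, there are two executions, the $i$-th with input $\omega_i$ and adversarial set $\cA_i$, in which each node of $\cY$ has the same view up to the horizon.
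\end{lemma}
\begin{proof}
For a single cut, let the adversaries send only zeros, and classify inputs by the packets delivered on the links of the cut. These determine the views in $\cY$, by induction on time.

For a one-way cut, classify inputs by the packets delivered on those links when all nodes follow the algorithm. Call this the reference execution of the input. Let $\cX_i$ be the set of nodes with a path to a feeder in $\cG-\cA_i$. It is disjoint from $\cY$. In execution $i$, a node of $\cA_i$ sends to $\cX_i$ what it sends in the reference execution of $\omega_i$. If it is not in $\cA_{1-i}$, it sends to $\cY$ what it sends, as a regular node, in execution $1-i$. All its other packets are zero. This defines both executions by induction on time.

All in-neighbors of $\cX_i$ lie in $\cX_i\cup\cA_i$. Hence the nodes of $\cX_i$, including the feeders, act as in the reference execution. The packets delivered from feeders to $\cY$ are therefore equal in the two executions. So are those from $\cA_0\cup\cA_1$, by construction, and those within $\cY$, by induction.
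\end{proof}

We need one classical result. A \emph{branching rooted at} $\cS$ is a spanning directed forest whose roots are the nodes of $\cS$ and whose arcs point away from the roots.

\begin{lemma}[Edmonds \cite{edmonds}]\label{lem:edmonds}
Let $\cS^1,\dots,\cS^M$ be sets of nodes of a directed multigraph. There are $M$ arc-disjoint branchings rooted at these sets if and only if every nonempty node set $\cY$ is entered by at least $|\{l:\cS^l\cap\cY=\emptyset\}|$ arcs.
\end{lemma}

\section{Secure Broadcast over Finite-Rate Links}\label{sec:alg}
In this section and the next, links do not lose packets. For each $j\in\cJ$, the nodes of $\cS_j$ hold a common message. The sets $\cS_j$ and the capacities $c_e>0$ may be arbitrary.

A \emph{code} is a deterministic protocol with finitely many rounds, in which link $e$ carries a fixed number $a_{e,t}$ of bits in round $t$. Every regular node must recover every message exactly, for all $\cA\in\fF$ and all adversarial behaviors. Round $t$ has \emph{duration} $\max_e a_{e,t}/c_e$. The \emph{rate} of a message is its length divided by the total duration. Missing or malformed transmissions are replaced by default values.

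Suppose that rates $R_j>0$ satisfy
\begin{equation}
\sum_{j\in\cJ(\cY)}R_j<c(\cC)
\label{eq:rates}
\end{equation}
for every binding cut. For a large enough integer $\sigma$, there are integers $m_j>\sigma R_j$ and $1\le\kappa_e\le\sigma c_e$ such that, for every binding cut,
\begin{equation}
\sum_{j\in\cJ(\cY)}m_j\le\sum_{e\text{ a link of }\cC}\kappa_e .
\label{eq:integer}
\end{equation}

The code has further parameters $D,\ell,K$ and a field $\F_q$, with $q$ a power of two. It runs for $K$ \emph{epochs}. The data of an epoch form a matrix $W\in\F_q^{m\times\ell}$, where $m=D\sum_jm_j$. The rows of $W$ are divided into $D$ \emph{layers}. Each layer has $m_j$ rows that belong to message $j$ and are known to $\cS_j$.

The first two phases of an epoch are divided into \emph{slots}, each on a particular link and in a particular round. Slots are numbered $1,2,\dots$ so that earlier rounds have smaller numbers. The numbering is the same in every epoch. Initially every slot is \emph{open}, and its receiver may later \emph{close} it. A regular node $v$ acts as follows in each epoch.

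\textit{1) Coding.} There are $D+N$ rounds, each with $\kappa_e$ slots on link $e$. Let $L$ be the total number of these slots. A \emph{coded packet} is a pair $(h,y)\in\F_q^m\times\F_q^\ell$ of row vectors, with \emph{header} $h$. It is \emph{wrong in column} $\beta$ if $y_\beta\ne hW_\beta$, where $W_\beta$ is column $\beta$ of $W$.

For each row $l$ that it knows, $v$ initially holds the coded packet consisting of the unit vector $\mathbf{1}_l$ and that row. In an outgoing slot $s$, it sends a fixed linear combination of the coded packets it holds. The header sent is
\begin{equation}
h_s=\sum_l\alpha_{s,l}\mathbf{1}_l+\sum_{s'}\alpha'_{s,s'}h_{s'} ,
\label{eq:header}
\end{equation}
where $l$ ranges over the rows known to $v$, and $s'$ over its incoming slots in earlier rounds.

Regard the coefficients as indeterminates. Define the finite set $\cH_s$ of \emph{legal headers} recursively, as the set of all vectors of polynomials \eqref{eq:header} with $h_{s'}\in\cH_{s'}\cup\{0\}$. A header is transmitted by naming an element of $\cH_s$. The receiver \emph{accepts} the coded packet if the slot is open and the name is valid. Otherwise it holds the zero packet for that slot. The values of the coefficients are chosen in Lemma \ref{lem:generic}.

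\textit{2) Alert.} For each column $\beta$, node $v$ forms the system
\begin{equation}
hw=y_\beta\quad\text{for all $(h,y)$ held by $v$},
\label{eq:system}
\end{equation}
in the unknown $w\in\F_q^m$. Let $b_v[0]$ be the first column for which there is no solution, or $\infty$ if there is no such column. Put
\[
\Delta=3N+L,\qquad T=3N+\ell\Delta .
\]
There are $T$ rounds, each with one slot per link. In round $t$, node $v$ sends $b_v[t-1]$. It sets $b_v[t]$ to the minimum of $b_v[t-1]$ and the values received in open slots. Let $L'$ be the total number of coding and alert slots.

\textit{3) Audit.} The \emph{record} of $v$ consists of the headers it holds, the values $b_v[0],\dots,b_v[2N]$, and, for each finite value $\beta$ among these, the entries $y_\beta$ of all coded packets it holds. Records are padded to a fixed length. In $N-1$ rounds, a separate copy of each record is relayed along every path that starts at its author. Closing slots does not affect this phase.

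\textit{4) Marking.} Node $v$ decodes all columns $\beta\le\min\{\ell,b_v[3N]\}$; Lemma \ref{lem:audit} shows how. It then gives one \emph{mark} to each open incoming slot $s$ that meets one of these conditions.
\begin{itemize}
\item[(M1)] It is a coding slot, and the coded packet accepted in it is wrong in some column $\beta\le b_v[3N+s]$.
\item[(M2)] It is an alert slot of a round $t\le T-\Delta$, and the value $\beta$ received in it satisfies $b_v[t-1]>\beta=b_v[t+\Delta]$.
\end{itemize}
Once slot $s$ has collected $2^{s-1}$ marks, it is closed for all remaining epochs.

We call this the Code--Alert--Audit (CAA) algorithm.

\begin{remark}
In a graph with cycles, a node forwards combinations before it can verify them. Regular nodes may therefore send wrong packets and relay false alerts. The growing allowances $2^{s-1}$ protect them from being cut off. The waiting periods in (M1) and (M2) ensure that a regular sender is marked only when it has itself marked an earlier slot.
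\end{remark}

\begin{remark}
A record covers at most $2N+1$ of the $\ell$ columns, so the audit is cheap when $\ell$ is large. Different nodes may audit different columns. No agreement among them is assumed.
\end{remark}

\section{Analysis of the CAA Algorithm}\label{sec:analysis}
This section proves the following theorem.

\begin{theorem}\label{thm:capacity}
Let $\cG$, $\fF$, the sets $\cS_j$ and the capacities $c_e>0$ be arbitrary. If positive rates $R_j$ satisfy \eqref{eq:rates} for every binding cut, there is a code with rates at least $R_j$. Conversely, the rates of every code satisfy $\sum_{j\in\cJ(\cY)}R_j\le c(\cC)$ for every binding cut.
\end{theorem}

Call a run of an epoch \emph{proper} if all slots between regular nodes are open. Call $\cX\subseteq\cV\setminus\cA$ an \emph{upstream set} of $\cG-\cA$ if no link of $\cG-\cA$ enters it.

In a proper run with adversarial set $\cA$, the headers held by regular nodes are determined, as polynomials, by the choice of an element of $\cH_s\cup\{0\}$ for each coding slot from $\cA$ to a regular node. Call such a choice an \emph{$\cA$-pattern}. There are finitely many patterns, and they do not depend on $\ell$ or $q$.

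\begin{lemma}\label{lem:generic}
For all large $q$, the coefficients in \eqref{eq:header} can be chosen so that the following hold for every $\cA\in\fF$ and every $\cA$-pattern.
\begin{itemize}
\item[(a)] Let $\cX$ be an upstream set of $\cG-\cA$. For $u\in\cX$, let $\delta_u\in\F_q^m$ vanish on the rows known to $u$. If $h_s\delta_u=h_s\delta_v$ for every coding slot $s$ on every link $(u,v)$ within $\cX$, then all $\delta_u$ are zero.
\item[(b)] Let $(\cY,\cA,\cA')$ be a one-way cut. Let $\delta\in\F_q^m$ vanish on every row known to some node of $\cY$. If $h_s\delta=0$ for every coding slot $s$ on the links of the cut, then $\delta=0$.
\end{itemize}
Part (a) needs \eqref{eq:integer} only for single cuts.
\end{lemma}
\begin{proof}
Each of these finitely many claims says that a matrix has full column rank. Its entries are polynomials over $\F_2$ in the coefficients. It suffices to find, separately for each claim, values in $\{0,1\}$ for which it holds. Each matrix then has a nonzero maximal minor, and the product of these minors is nonzero at some point over $\F_q$ once $q$ exceeds its degree.

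Replace each link $e$ of $\cG-\cA$ by $\kappa_e$ parallel arcs, one for each of its slots in a round. Apply Lemma \ref{lem:edmonds} with $m_j$ copies of $\cS_j\setminus\cA$. Its hypothesis is \eqref{eq:integer} for the cuts $(\cY,\cA,\cA)$. We obtain one branching for each row of a layer.

Forward each row of layer $d$ along its branching, using an arc that leaves a node of depth $t$ in round $d+t$. No slot is used twice, and all nodes of $\cG-\cA$ hold layer $d$ before round $d+N$. This forwarding is realized by coefficients in $\{0,1\}$. Packets from $\cA$ receive coefficient zero, so the pattern has no effect.

For (a), the branching path from a root to a node of $\cX$ stays in $\cX$. Along it, the entry of $\delta_u$ for the forwarded row is constant. That entry vanishes at the root, which proves (a).

For (b), there is nothing to prove if $\cJ(\cY)=\emptyset$. Otherwise the cut is binding. Let $\cX$ be the set of nodes with a path to a feeder in $\cG-\cA$. It is an upstream set disjoint from $\cY$. Keep only the forwarding within $\cX$. This still delivers every row to every feeder, and it uses no link of the cut. By \eqref{eq:integer}, the links of the cut have enough slots in round $d+N$ to carry all rows of layer $d$ that are unknown in $\cY$. Their headers then include the unit vectors of all these rows, which proves (b).
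\end{proof}

The next lemma is where one-way cuts arise.

\begin{lemma}\label{lem:audit}
Consider two proper runs of an epoch, with data $W^0,W^1$ and adversarial sets $\cA_0,\cA_1$. Suppose that $v$ is regular in both, and has the same open slots, known rows and received transmissions in both. If $\beta\le\min\{\ell,b_v[3N]\}$, then $W^0_\beta=W^1_\beta$.
\end{lemma}
\begin{proof}
Superscripts indicate the run. In a proper run, every link $(u,u')$ between regular nodes satisfies
\begin{equation}
b_u[t]\ge b_{u'}[t+1].
\label{eq:spread}
\end{equation}
Let $\mathcal{P}_i$ be the set of nodes with a path to $v$ in $\cG-\cA_i$. By \eqref{eq:spread}, $b^i_u[t]\ge\beta$ for all $u\in\mathcal{P}_i$ and $t\le2N+1$. The sets
\[
\cX_i[t]=\{u\in\mathcal{P}_i:b^i_u[t]>\beta\}
\]
decrease with $t$, and each changes at most $N$ times. Choose $t\in\{0,\dots,2N\}$ such that $\cX_i[t]=\cX_i[t+1]$ for both $i$, and denote this set by $\cX_i$. By \eqref{eq:spread}, it is an upstream set of $\cG-\cA_i$.

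Each $u\in\cX_i$ has $b^i_u[0]>\beta$, so its system \eqref{eq:system} for column $\beta$ is solvable. Take any solution $w_u$. A coded packet $(h,y)$ sent by $u$ is a combination of those it holds, so $hw_u=y_\beta$. If the receiver $u'$ is in $\cX_i$, then also $hw_{u'}=y_\beta$. Lemma \ref{lem:generic}(a), applied to $\delta_u=w_u-W^i_\beta$, gives
\begin{equation}
w_u=W^i_\beta\qquad(u\in\cX_i).
\label{eq:clean}
\end{equation}
In particular, no coded packet sent by $\cX_i$ in run $i$ is wrong in column $\beta$.

If $b_v[t]>\beta$, then $v\in\cX_0\cap\cX_1$. It has the same system in both runs, and \eqref{eq:clean} finishes the proof.

Otherwise $b_v[t]=\beta$. Let $\mathcal{P}$ be the set of nodes with a path to $v$ that avoids $\cA_0\cup\cA_1$. Node $v$ receives their records unaltered in both runs, so each of these records is the same in both runs. Put
\[
\cY=\{u\in\mathcal{P}:b_u[t]=\beta\}.
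\]
This set contains $v$ and is disjoint from $\cX_0$ and $\cX_1$. Every feeder of $(\cY,\cA_0,\cA_1)$ lies in $\mathcal{P}\setminus\cY\subseteq\cX_0\cap\cX_1$. Since no link of $\cG-\cA_i$ enters $\cX_i$, the cut is one-way.

The records of the nodes of $\cY$ include column $\beta$. Hence $\delta=W^0_\beta-W^1_\beta$ vanishes on the rows known in $\cY$. Moreover, each coding slot on a link of the cut has the same $h$ and $y_\beta$ in both runs. Its sender is in $\cX_0\cap\cX_1$, so $hW^0_\beta=y_\beta=hW^1_\beta$. Lemma \ref{lem:generic}(b) now gives $\delta=0$.
\end{proof}

Thus $v$ decodes in step 4 by finding any proper run consistent with its view and reading the required columns from it. If the actual epoch is proper, the result is correct. Since $b_v[3N+s]\le b_v[3N]$, node $v$ can also evaluate (M1).

\begin{lemma}\label{lem:marks}
Every epoch is proper. Each regular node decodes all of $W$ in all but at most $2^{L'}$ epochs, and it knows which epochs these are.
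\end{lemma}
\begin{proof}
We first make an observation about a proper epoch.

($*$) \emph{Suppose that $b_u$ first takes a finite value $\beta$ in round $t$, where $0\le t\le T-\Delta$, and that $b_u[t+\Delta]=\beta$. Then the regular node $u$ marks an alert slot of round $t$ if $t\ge1$, and a coding slot if $t=0$.}

For $t\ge1$, the value $\beta$ arrived in an open slot, and (M2) applies. For $t=0$, the true column $W_\beta$ does not solve \eqref{eq:system}. So a coded packet accepted in some slot $s\le L$ is wrong in column $\beta$. Since $3N+s\le\Delta$, we have $b_u[3N+s]=\beta$, and (M1) applies.

Now suppose that a slot $s$ on a link $(u,v)$ between regular nodes is marked in a proper epoch. We claim that $u$ marks a slot $s'<s$ in that epoch.

If (M1) applies with column $\beta$, then $u$ accepted a coded packet that is wrong in column $\beta$, in some slot $s'<s$. By \eqref{eq:spread},
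\[
b_u[3N+s']\ge b_u[3N+s-1]\ge b_v[3N+s]\ge\beta,
\]
so $u$ marks $s'$.

If (M2) applies in round $t$, then $b_u[t-1]=\beta$ and $b_u[t-1+\Delta]\ge b_v[t+\Delta]=\beta$. If $t\ge2$, we also have $b_u[t-2]\ge b_v[t-1]>\beta$. Thus ($*$) applies to $u$ in round $t-1$. This proves the claim.

A slot $s'$ with a regular receiver never collects more than $2^{s'-1}$ marks. So, as long as all epochs have been proper, a slot $s$ between regular nodes has at most
\[
\sum_{s'<s}2^{s'-1}=2^{s-1}-1
\]
marks and stays open. By induction, every epoch is proper.

Node $v$ decodes all of $W$ if $b_v[3N]=\infty$. Otherwise the $\ell+1$ values $b_v[3N+i\Delta]$, $0\le i\le\ell$, form a nonincreasing sequence in $\{1,\dots,\ell\}$. Two consecutive ones are equal, so $v$ gives a mark by ($*$). It gives fewer than $2^{L'}$ marks in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
Take $q\ge K>2^{L'}$. The sources encode their messages so that each entry of $W$, followed across the $K$ epochs, is a Reed--Solomon codeword of dimension $K-2^{L'}$. By Lemmas \ref{lem:audit} and \ref{lem:marks}, a regular node sees at most $2^{L'}$ erasures and no errors in each codeword. It therefore recovers every message.

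The duration of an epoch is at most
\[
\bigl((D+N)\sigma\ell+C_1\bigr)\log q+C_2 .
\]
Here $C_1$ accounts for the field symbols in the audit and does not depend on $\ell,K,q$. The constant $C_2$ accounts for header names and alert values and does not depend on $K,q$. Neither does $L'$. The rate of message $j$ is therefore at least
\[
\Bigl(1-\frac{2^{L'}}{K}\Bigr)\frac{Dm_j\ell\log q}{((D+N)\sigma\ell+C_1)\log q+C_2}.
\]
Choosing $D$, $\ell$, $K$ and $q$ large, in this order, brings this arbitrarily close to $m_j/\sigma>R_j$.

Conversely, a code of duration $\tau$ sends at most $\tau c(\cC)$ bits on the links of a binding cut. Apply Lemma \ref{lem:confuse}, varying only the messages in $\cJ(\cY)$. Exact decoding forces each class to contain at most one input, which gives the stated bound.
\end{proof}

\section{Secure State Estimation over Finite-Rate Erasure Channels}\label{sec:estimation}
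We return to the plant \eqref{eq:plant} and to lossy links. A standard random coding argument removes the losses. Fix $\gamma>0$, and divide time into consecutive \emph{frames} $i=1,2,\dots$, starting at time $n$, each with the same number of rounds.

\begin{lemma}\label{lem:links}
Let Assumption \ref{as:loss} hold. Suppose that round $t$ of frame $i$ has to carry at most $c_e\tau_{i,t}$ bits on each link $e$, where $\tau_{i,t}/(1+\gamma)^i$ has a finite positive limit as $i\to\infty$. Allot $\lceil(1+\gamma)\tau_{i,t}\rceil$ time-steps to this round. There are deterministic encoders with two properties. A string from a regular sender is either decoded correctly or declared lost. For almost every loss sequence, no such string is lost after some frame, which depends only on the loss sequence.
\end{lemma}
\begin{proof}
Encode each string with an independent, uniformly random binary matrix. Decode if the delivered rows have full column rank, and declare a loss otherwise. Fix a loss sequence with the limits in Assumption \ref{as:loss}. Each round occupies at least a fixed fraction of the time elapsed at its end. Hence, for large $i$, at least $(1+\gamma/2)c_e\tau_{i,t}$ rows are delivered. They fail to have full column rank with probability at most $2^{-\gamma c_e\tau_{i,t}/2}$. These probabilities are summable, so almost surely only finitely many failures occur. By Fubini's theorem, some fixed choice of matrices has this property for almost every loss sequence.
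\end{proof}

\subsection{Uniform convergence}
The main result of the paper is as follows.

\begin{theorem}\label{thm:uniform}
Let Assumptions \ref{as:loss} and \ref{as:plant} hold, and let $\cG$ and $\fF$ be arbitrary.
\begin{itemize}
\item[(i)] If $H(\cY)<c(\cC)$ for every binding cut, there is an algorithm for which $\bar e[k]\to0$ exponentially fast, almost surely.
\item[(ii)] If $H(\cY)>c(\cC)$ for some binding cut, then every algorithm satisfies, almost surely,
\[
\liminf_{k\to\infty}\frac{\log\bar e[k]}{k}\ge\frac{H(\cY)-c(\cC)}{|\cJ(\cY)|}>0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Choose $R_j>\log\rho_j$ satisfying \eqref{eq:rates} for all binding cuts, and then $\gamma>0$ such that
\[
R_j':=\frac{(1-\gamma)R_j}{(1+\gamma)^2}>\log\rho_j\qquad(j\in\cJ).
\]
Take a code from Theorem \ref{thm:capacity}, of duration $\tau$. In frame $i$, run $M_i=\lceil(1+\gamma)^i\rceil$ fresh copies of it in parallel, using Lemma \ref{lem:links}.

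By time $n$, each regular node of $\cS_j$ knows $z^{(j)}$. It maps this number into $[0,1)$ by a fixed affine map and expands it in binary. Frame $i$ carries the next $\lfloor(1-\gamma)M_iR_j\tau\rfloor$ digits. It also repeats the first $\lfloor\gamma M_iR_j\tau\rfloor$ digits. Each node keeps the most recently decoded version of every digit, and takes the remaining digits and the stable coordinates to be zero. It applies $\mathbf{A}^k$ to the resulting initial state.

For almost every loss sequence, all frames after some frame $i_0$ are decoded correctly in every execution. The repeated prefixes eventually cover all digits sent up to frame $i_0$. The number of fresh digits sent by the end of frame $i$, divided by the time at which frame $i+1$ ends, tends to $R'_j$. Hence at time $k$ every regular node has at least $R_j'k-o(k)$ correct leading digits of $z^{(j)}$, uniformly over executions. For some constants $C$ and $\rho\in(0,1)$,
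\begin{equation}
\bar e[k]\le C(k+1)^n\Bigl(\rho^k+\sum_{j\in\cJ}\rho_j^k\,2^{-R_j'k+o(k)}\Bigr).
\label{eq:error}
\end{equation}
The right side decays exponentially.

(ii) Let $B[k]$ be the number of bits delivered on the links of the cut before time $k$. Then $B[k]/k\to c(\cC)$ almost surely. By Lemma \ref{lem:coord}, we may apply Lemma \ref{lem:confuse} to the unit ball of $\cZ_\cY$. Two initial states in one class can lead to the same estimate at a node of $\cY$. Their images under $\mathbf{A}^k$ are therefore within distance $2\bar e[k]$. So the image of the unit ball is covered by $2^{B[k]}$ balls of that radius. Comparing volumes gives
\[
2^{kH(\cY)}\le2^{B[k]}\bigl(2\bar e[k]\bigr)^{|\cJ(\cY)|},
\]
and the claim follows.
\end{proof}

\begin{corollary}\label{cor:cases}
The condition in Theorem \ref{thm:uniform}(i) takes the following forms.
\begin{itemize}
\item[(a)] Suppose that $\cG$ is acyclic and the adversary is $f$-total. Then each node $v$ with $\cJ(\{v\})\ne\emptyset$ must have incoming capacity above $H(\{v\})$ after its $2f$ largest incoming links are deleted.
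\item[(b)] Suppose that every link has a reverse link. Then every binding single cut must satisfy $H(\cY)<c(\cC)$, and every binding cut must have a link.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), every cut with $\cY=\{v\}$ is one-way. For a general cut, replace $\cY$ by its first node in a topological order. This does not shrink $\cJ(\cY)$ or increase the capacity. In (b), every feeder is an out-neighbor of $\cY$, so a one-way cut has no links.
\end{proof}

Example \ref{ex:feedback} shows that general directed graphs can lie strictly between these two cases.

\subsection{Pointwise convergence}
The attack used in Theorem \ref{thm:uniform}(ii) for a one-way cut depends on the time at which it is to do damage. If each fixed attack need only be overcome eventually, the capacities of one-way cuts cease to matter, as long as they are positive.

\begin{theorem}\label{thm:pointwise}
Let Assumptions \ref{as:loss} and \ref{as:plant} hold. A pointwise convergent algorithm exists if every binding cut has a link and every binding single cut satisfies $H(\cY)<c(\cC)$. None exists if some binding cut has no link, or if some binding single cut satisfies $H(\cY)>c(\cC)$.
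\end{theorem}
\begin{proof}
For sufficiency, choose $R_j>\log\rho_j$ and integers satisfying \eqref{eq:rates} and \eqref{eq:integer} for the binding single cuts. Choose coefficients as in Lemma \ref{lem:generic}(a). Frame $i$ has two parts, both sent using Lemma \ref{lem:links}. The first is one coding phase, with $\ell=M_i=\lceil(1+\gamma)^i\rceil$ columns of fresh digits. Lost coded packets are replaced by zero. In the second part, the first $\lfloor\epsilon M_i\rfloor$ digits of each $z^{(j)}$ are relayed along all paths that start in $\cS_j$, with lost digits labeled as missing. For large $D$ and small $\gamma,\epsilon>0$, the frames completed by time $k$ carry at least $R_j'k-o(k)$ fresh digits, for some $R'_j>\log\rho_j$.

Node $v$ \emph{confirms} a value of a digit if no set $\cA'\in\fF$ with $v\notin\cA'$ meets all paths that delivered this value. This is the usual test in reliable broadcast \cite{dolev,pagourtzis}. A false value is never confirmed, because the true set $\cA$ meets all its paths. In a frame with no lost strings from regular senders, the true value of each repeated digit is confirmed. Otherwise some $\cA'$ meets all paths from $\cS_j$ to $v$ in $\cG-\cA$. The nodes with a path to $v$ avoiding $\cA\cup\cA'$ would then define a binding cut without links.

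Since $M_i$ grows geometrically, there is a constant $g$ such that the second part of frame $i$ covers all fresh digits of frames up to $i-g$. Define recursively
\[
Q_s=1+\sum_{s'<s}(Q_{s'}+g).
\]
In frame $i$, node $v$ treats an incoming slot $s$ as open exactly when two conditions hold. It has confirmed all digits of frames up to $i-g-1$, and it accepted a wrong coded packet in slot $s$ in fewer than $Q_s$ of those frames.

A wrong coded packet is thus accepted in slot $s$ in at most $Q_s+g$ frames altogether. A regular node sends a wrong coded packet only after accepting one in an earlier slot of the same frame. So a slot between regular nodes carries one in fewer than $Q_s$ frames.

It follows that, for almost every loss sequence and every execution, all sufficiently late frames are proper, lose no string between regular nodes, and contain no accepted wrong packet. In these frames the true column solves \eqref{eq:system} at every regular node. It is the only solution, by the argument for \eqref{eq:clean} with the upstream set $\cV\setminus\cA$. Each node uses these solutions, giving priority to confirmed digits. The finitely many earlier digits are eventually confirmed. The bound in \eqref{eq:error} then applies to the given execution.

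For necessity, suppose first that a binding cut has no link. Apply Lemma \ref{lem:confuse} with $B=0$ and an infinite horizon. Then $\cY$ cannot distinguish the initial state $0$ from a unit vector $\mathbf{x}\in\cZ_\cY$, and $\mathbf{A}^k\mathbf{x}\not\to0$.

Finally, suppose that a single cut has $H(\cY)>c(\cC)$, and let the adversaries send zeros. On the unit ball of $\cZ_\cY$, the estimate of a node of $\cY$ at time $k$ takes at most $2^{B[k]}$ values. The initial states for which its error is at most one therefore lie in a set of relative volume at most $2^{B[k]-kH(\cY)}$. These volumes are almost surely summable. For almost every initial state in the ball, the error eventually stays above one.
\end{proof}

\begin{remark}
Take Example \ref{ex:feedback} with $f\ge1$, $\mu=0$ and $c<\log|a|<(f+1)c$. There is an algorithm that converges under every attack. Yet the worst-case error of every algorithm grows exponentially. Over finite-rate links, asymptotic convergence alone can therefore conceal arbitrarily large errors at times chosen by the adversary.
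\end{remark}

\begin{remark}
Suppose that the adversary is $f$-local and that $\cG$ is strongly $(2f+1)$-robust with respect to each $\cS_j$, as in \cite{source}. This means that every nonempty $\cY\subseteq\cV\setminus\cS_j$ contains a node with at least $2f+1$ in-neighbors outside $\cY$. Every binding cut then has a link. Theorem \ref{thm:uniform} gives uniform convergence for any erasure probabilities below one, once packets are long enough, and specifies the lengths required.
\end{remark}

\section{Conclusion}
For noise-free plants satisfying Assumption \ref{as:plant}, we determined the capacities needed for secure distributed estimation over any directed network with packet losses satisfying Assumption \ref{as:loss}, apart from cases of equality. Whether a cut loses the links of one adversarial set or of two depends on whether feedback across it can be blocked.

The codes are existence results. Their block lengths and computation are very large, and they use knowledge of the baseline graph. The converse for one-way cuts relies on deterministic algorithms and on an adversary that knows future losses. We have not determined the thresholds for mean-square convergence, for plants with disturbances, or for eigenvalues with several Jordan blocks.

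\end{document}
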